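# Nonnegative Triggering Functions: Exact Projections and a Parity Law for the Representer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators for Hawkes processes keep the triggering functions nonnegative by projecting finite kernel expansions onto a cone with infinitely many constraints. In this paper, we ask when the exact projection is again a finite expansion, and we settle the question for every Matérn kernel in every dimension. Let $\nu$ be the smoothness. If nonnegativity is imposed on the whole line, the projection is always finite if and only if $\cos\pi\nu\ge0$. On a half-line or a bounded window, it is always finite if and only if $\nu\le1/2$ or $\nu$ is a half-integer. In dimension two and higher, which covers marked and spatial processes, no value of $\nu$ works. In the finite cases, the number of additional centers is at most linear in the number of negative coefficients. The original centers suffice only for $\nu\le1/2$. Our main tool is a nonnegative, compactly supported B-spline of fractional order with arbitrary knots.

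## 1 Introduction

A multivariate Hawkes process (MHP) models a stream of events in which each arrival raises the rates of later ones. Given base intensities $\mu_i>0$ and arrival times $\tau_{j,n}$, the $i$-th intensity is
$$
\lambda_i(t)=\mu_i+\sum_{j=1}^p\sum_{\tau_{j,n}<t}f_{i,j}(t-\tau_{j,n}),
$$
where the triggering functions $f_{i,j}$ are nonnegative.

Yang, Etesami, He and Kiyavash (2018) estimate these functions in a reproducing kernel Hilbert space (RKHS) by an online gradient method, NPOLE-MHP. A gradient step produces a finite kernel expansion that may take negative values. They restore positivity by projecting onto the nonnegative expansions *with the same centers*, and they motivate this choice by the representer theorem.

### 1.1 Motivations

The representer theorem (Schölkopf et al., 2001) concerns problems that involve finitely many function values. Nonnegativity involves a continuum of them. This suggests the following question.

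> Is the nonnegative function nearest to a finite kernel expansion again a finite expansion? If so, how many new centers does it need?

The answer decides whether exact projected gradient iterates, and constrained kernel estimators in general, are described by finitely many numbers. We find that it is not monotone in the smoothness of the kernel. We also find that adding constraints can turn an infinite representation into a finite one.

### 1.2 Related Works

Earlier work falls into three groups.

**Kernel methods with positivity.** Existing finite representations modify either the model or the constraint. Flaxman et al. (2017) square an RKHS function. Bagnell and Farahmand (2015) and Marteau-Ferey et al. (2020) use sums of squares. Aubin-Frankowski and Szabó (2020) tighten the constraint on a finite covering. For MHPs, Bonnet and Sangnier (2024) impose the constraint on a grid or pass to a link function, while Kim and Iwata (2026) treat least squares without it.

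**Splines with obstacles.** The representation of a constrained spline through a measure on its contact set is classical; see Utreras (1985). Nonnegative cubic splines of minimal energy need only finitely many additional knots (Opfer and Oberle, 1988). Our bounds for integer orders and for the Gaussian kernel follow from classical zero counting (Karlin, 1968). We are not aware of an earlier finiteness theorem for a fractional order above one, or of an earlier classification of the orders.

**Higher-order fractional operators.** Abatangelo, Jarohs and Saldaña (2016) use the alternating sign of the kernel of $(-\Delta)^s$ to disprove maximum principles when $\lfloor s\rfloor$ is odd. The same sign underlies our parity law. Danielli, Haj Ali and Petrosyan (2023) study the regularity of the obstacle problem for $1<s<2$. The fractional B-splines of Unser and Blu (2000) are not compactly supported at fractional orders, and they are different from ours.

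### 1.3 Challenges and Our Contributions

There are three difficulties. (i) At fractional order, the norm is nonlocal and classical zero counting is unavailable. The sign of the nonlocal kernel can exclude contact *intervals*, but it does not by itself bound the number of contact points. (ii) To disprove finiteness, one needs a single *finite* expansion whose projection is infinite, so a limiting example is not enough. (iii) In higher dimensions, the contact set may be a curve whose position is unknown.

We resolve (i) by constructing fractional B-splines, (ii) by showing that contact intervals persist under perturbation, and (iii) by fixing the curve through a symmetry. This gives the following classification.

| Set on which $f\ge0$ is imposed | The projection is always finite if and only if |
|---|---|
| $\mathbb R$ | $\nu\in(0,\frac12]\cup[\frac32,\frac52]\cup[\frac72,\frac92]\cup\cdots$ |
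| $[0,\infty)$ or $[0,z]$ | $\nu\in(0,\frac12]\cup\{\frac32,\frac52,\frac72,\dots\}$ |
| any of these, times $\mathbb R^{d-1}$ with $d\ge2$ | never |

The construction for (i) uses the extension of Caffarelli and Silvestre (2007), in the form of Stinga and Torrea (2010). Counting its nodal domains is an idea used by Frank and Lenzmann (2013), and the link between planarity and total positivity appears in Fomin (2001). The argument for (ii) is a De Giorgi iteration, in the spirit of the energy method of Bernis (1984).

### 1.4 Organization of This Paper

Section 2 collects facts about kernels and projections, and Section 3 formulates the problem. Section 4 gives the results in one dimension. Section 5 treats marked and spatial processes. The main proofs are in the appendices.

### 1.5 Notations

We write $D=d/dx$, $A=1-D^2$ and $K_x=K(x,\cdot)$. For a measure $\sigma$, we put $K\sigma=\int K_x\,d\sigma(x)$. Unlabeled norms and inner products are those of the RKHS $\mathcal H$. The letter $C$ denotes positive constants that may change from line to line.

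## 2 Preliminaries

### 2.1 Matérn Kernels

For $\beta\in\mathbb R$ and $r\ne0$, let
$$
k_\beta(r)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}(4\pi t)^{-1/2}e^{-r^2/4t}\,dt. \tag{1}
$$
Away from the origin, $k_\beta$ is the convolution kernel of $A^{-\beta}$. It is real analytic there and decays exponentially, so powers of $A$ preserve local smoothness and local smooth convergence.

For $s>0$, the function $k_{-s}$ vanishes if $s$ is an integer. Otherwise,
$$
\operatorname{sign}k_{-s}=-\operatorname{sign}(\sin\pi s),\qquad |k_{-s}(r)|\asymp|r|^{-1-2s}\quad(r\to0). \tag{2}
$$
We also use two standard Bessel identities. For $0<\alpha<1$ and $r>0$,
$$
k_\alpha''+\frac{2-2\alpha}{r}k_\alpha'=k_\alpha,\qquad -k_{-\alpha}(r)=C\int_1^\infty e^{-\theta r}(\theta^2-1)^\alpha\,d\theta. \tag{3}
$$

The *Matérn kernel of order* $s>1/2$ is $K(x,y)=k_s(|x-y|)$. Its smoothness is $\nu=s-1/2$. Bandwidth and normalization do not affect our results.

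On $\mathbb R$, its RKHS is $H^s$, with $\langle f,h\rangle=\int h\,A^sf$. On $\mathbb R^d$, it is $H^{s'}$ with $s'=s+(d-1)/2$, up to a constant factor in the norm. The kernels of powers of $1-\Delta$ are given by (1) with $(4\pi t)^{-d/2}$ in place of $(4\pi t)^{-1/2}$. The kernel $K$ is $C^1$ for $s>1$ and $C^2$ for $s>3/2$. For $s\le3/2$, the ratio $(k_s(0)-k_s(r))/r^2$ tends to $+\infty$ as $r\to0$.

We use the following standard density fact.

**(D)** If $F$ is the closure of a Lipschitz open set, then the closed span of $\{K_x:x\in F\}$ consists of those $f\in\mathcal H$ for which $(1-\Delta)^{s'}f$ is supported in $F$.

To see this, localize the distribution, shift it inward, mollify it and take Riemann sums.

### 2.2 Projection onto Nonnegative Functions

Let $J\subset\mathbb R$ be a closed interval with nonempty interior, possibly unbounded, and let $X=J\times\mathbb R^{d-1}$. Let $K$ be a Matérn kernel or the Gaussian kernel $e^{-|x-y|^2/2}$. Define
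$$
\mathcal H_+=\{f\in\mathcal H:f\ge0\text{ on }X\},\qquad Pg=\operatorname*{argmin}_{f\in\mathcal H_+}\|f-g\|.
$$
The map $P$ is nonexpansive. The cone of Yang et al. corresponds to $X=[0,\infty)$.

**Lemma 1.** *For each $g\in\mathcal H$, there is a unique nonnegative measure $\sigma$ on $X$, with bounded masses on unit balls, such that $Pg=g+K\sigma$. The function $Pg$ vanishes on $\operatorname{supp}\sigma$. If $g_n\to g$, then the corresponding measures have uniformly bounded masses on unit balls and converge vaguely to $\sigma$.*

*Conversely, suppose that $f=g+K\sigma\in\mathcal H_+$, where $\sigma\ge0$ is a finite measure supported on the zeros of $f$ in $X$. Then $f=Pg$.*

*Proof.* By Moreau's decomposition, $Pg-g$ is orthogonal to $Pg$ and is a limit of functions $K\sigma_n$, with $\sigma_n\ge0$ finitely supported in $X$. These functions are uniformly bounded and $K>0$, so the $\sigma_n$ have uniformly bounded masses on unit balls.

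Let $\sigma$ be a vague limit point. The decay of $K$ gives $Pg-g=K\sigma$, and
$$
0\le\int Pg\,d\sigma\le\lim_n\int Pg\,d\sigma_n=0 .
$$
Uniqueness holds because the Fourier transform of the kernel is smooth and has no zeros. The same compactness argument proves the convergence statement. For the converse, $\langle f-g,h-f\rangle=\int h\,d\sigma\ge0$ for every $h\in\mathcal H_+$. ∎

We call $\sigma$ the *multiplier* of $g$.

## 3 Problem Formulation

An *expansion* is a function $g=\sum_{x\in S}a_xK_x$ with $S\subset X$ finite. We write
$$
S_-=\{x\in S:a_x<0\},\qquad m=|S_-|.
$$
The points of $\operatorname{supp}\sigma\setminus S$ are the *new centers* of $Pg$.

**Definition 1.** The pair $(K,X)$ has the *finite representer property* if $Pg$ is an expansion for every expansion $g$. Equivalently, every such $g$ has a finitely supported multiplier. The pair has the *classical representer property* if there are never any new centers.

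The finite property is exactly what a representer theorem requires. Let $L(f)$ be a differentiable convex function of finitely many values of $f$ on $X$. The minimizer of $L(f)+\frac\zeta2\|f\|^2$ over $\mathcal H_+$ satisfies
$$
f=P\big(-\zeta^{-1}\nabla L(f)\big), \tag{4}
$$
and $\nabla L(f)$ is an expansion. Conversely, every $Pg$ arises in this way from a linear $L$.

The classical property says that $P$ agrees with the projection $\Pi$ of Yang et al., which keeps the centers fixed. Their regret analysis uses the inequality $\|\Pi g-f\|\le\|g-f\|$. This inequality holds for all $f\in\mathcal H_+$ only if $\Pi g=Pg$. Indeed, scaling $f$ gives $\langle g-\Pi g,f\rangle\le0$, while $\langle g-\Pi g,\Pi g\rangle=0$ because $\Pi$ projects onto a convex cone.

## 4 Theoretical Properties

Throughout this section, $d=1$.

### 4.1 Finite Representations

**Theorem 1.** *Let $K$ be the Matérn kernel of order $s>1/2$, and let $q=2\lfloor s/2\rfloor$.*

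1. *The classical representer property holds if and only if $s\le1$.*
2. *If $X=\mathbb R$, the finite representer property holds if and only if $\sin\pi s\ge0$.*
3. *If $X\ne\mathbb R$, it holds if and only if $s\le1$ or $s$ is an integer.*

*Whenever it holds, $\operatorname{supp}\sigma$ has at most $q$ points in each component of $\operatorname{int}X\setminus S_-$. Hence there are at most $q(m+1)+2$ new centers.*

*Whenever it fails, there is an expansion $g$ such that $Pg$ vanishes on an interval on which $\sigma$ has a continuous positive density. This remains true after every sufficiently small change of the centers and coefficients of $g$.*

The bound on the number of new centers does not depend on the coefficients, the spacing of the centers or the bandwidth. The failure is robust, so it cannot be avoided by assuming generic data.

The case $\nu=2$ illustrates the difference between parts 2 and 3. With the constraint on $[0,\infty)$, a continuum of centers may be needed. With the constraint on all of $\mathbb R$, two new centers per gap always suffice.

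For the Gaussian kernel, a short argument gives a better count.

**Proposition 1.** *For the Gaussian kernel, the classical representer property fails. However, $Pg$ has at most $m+1$ new centers, and at most $m$ if $X$ is unbounded.*

*Proof.* The failure is shown in Appendix B, Step 1. For the count, put $\tilde\sigma=\sigma+\sum a_x\delta_x$, which is nonnegative off $S_-$. If $\tilde\sigma$ is supported in $S_-$, there are no new centers. Otherwise, the function
$$
F(x)=e^{x^2/2}Pg(x)=\int e^{xy-y^2/2}\,d\tilde\sigma(y)
$$
satisfies $\prod_{y\in S_-}(D-y)^2F>0$ on $\mathbb R$. By Rolle's theorem, $F$ has at most $2m$ real zeros, counted with multiplicity. Every point of $\operatorname{supp}\sigma$ is a zero, and those in $\operatorname{int}X$ have multiplicity at least two. ∎

### 4.2 B-Splines of Fractional Order

The fractional finiteness in Theorem 1 comes from the following construction.

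**Theorem 2.** *Let $s=n+\alpha$, where $n\ge1$ is an integer and $0<\alpha<1$. Let $I$ be a bounded open interval containing points $y_0<\dots<y_{2n}$. There is a nonzero continuous function $\phi\ge0$, vanishing outside $I$, such that*
$$
A^s\phi=\sum_{j=0}^{2n}c_j\delta_{y_j}+\mathbf 1_{\mathbb R\setminus\bar I}\,(k_{-s}*\phi),\qquad(-1)^{n+j}c_j\ge0. \tag{5}
$$
*The last term in (5) is integrable.*

Suppose that $n$ is even, that $f\ge0$ outside $I$, and that $A^sf\ge0$ inside $I$. The last term of (5) is then nonpositive, and pairing (5) with $f$ gives $\sum_jc_jf(y_j)\ge0$. This inequality is a form of convexity of order $2n$. It takes the place of the maximum principle and limits the number of zeros of $f$.

### 4.3 Consequences for Estimating MHPs

Let $\lambda_i^{(z)}$ be the intensity computed from events of age at most $z$, and let $X\supset[0,z]$. Let $t_k$ be the update times of NPOLE-MHP and $x_{i,k}$ the corresponding event counts. The regularized objective of Yang et al. has the form
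$$
\sum_k\Big[(t_k-t_{k-1})\lambda_i^{(z)}(t_k)-x_{i,k}\log\lambda_i^{(z)}(t_k)\Big]+\frac\omega2\mu_i^2+\sum_j\frac{\zeta_j}2\|f_{i,j}\|^2 .
$$

**Corollary 1.** *Let $K$ be Gaussian, or a Matérn kernel in one of the finite cases of Theorem 1. Minimize this objective over $\mu_i\ge\mu_{\min}>0$ and $f_{i,j}\in\mathcal H_+$. Then each optimal $f_{i,j}$ is an expansion. If $N\ge1$ lags $t_k-\tau_{j,n}$ enter the objective, it has $O(N)$ centers, with a constant that depends only on the order of the kernel.*

*If NPOLE-MHP is started at an expansion and run with $P$ in place of $\Pi$, then all its iterates are expansions.*

*Proof.* Fix the other variables at their optimal values and apply (4). The gradient of the loss is an expansion centered at the lags, so Theorem 1 and Proposition 1 apply. The last claim follows by induction on the iterates. ∎

## 5 Extensions to Marked and Spatial Point Processes

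For marked or spatial processes, a triggering function depends on the lag and on $d-1$ further coordinates. Finiteness is then lost at every order, including the integer ones.

**Theorem 3.** *Let $d\ge2$ and $X=J\times\mathbb R^{d-1}$. No Matérn kernel has the finite representer property on $X$.*

The Gaussian count also has no analogue in higher dimensions.

**Proposition 2.** *Let $K$ be Gaussian and $X=\mathbb R^d$ with $d\ge2$. The number of new centers is unbounded over expansions with $2d+1$ centers.*

*Proof.* The function $g_0=(1-|x|^2)e^{-|x|^2/2}$ equals $(1-d)K_0-\Delta K_0$. By finite differences, it is a limit in $\mathcal H$ of expansions with $2d+1$ centers.

Its multiplier is rotation invariant. It is not supported at the origin, since $g_0+cK_0$ takes negative values for every $c$. Its support therefore contains a sphere. By the vague convergence in Lemma 1, the approximating multipliers cannot have supports of bounded size. ∎

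## 6 Conclusion and Discussions

We determined which Matérn kernels retain a finite representer theorem under a hard nonnegativity constraint. On the line, the answer alternates with the smoothness. On a half-line or a window, only the rough kernels and those of half-integer smoothness remain. In higher dimensions, none remains.

We have not shown that the constants in our counts are optimal, and we have not analyzed the cost of locating the new centers. For the Gaussian kernel with $d\ge2$, we rule out a bound in terms of the number of centers, but we do not decide whether each individual projection is finite.

## Appendix A. Proof of Theorem 2

**General settings for the proof.** Write $I=(l,r)$, $N=2n$ and $\Lambda=-k_{-\alpha}>0$. We use the following theorem of Grubb (2015). For $h\in C^\infty(\bar I)$, let $v\in H^\alpha(\mathbb R)$ be the solution of $A^\alpha v=h$ in $I$ that is supported in $\bar I$. It exists by the Lax–Milgram lemma. Then
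$$
v/\big((x-l)(r-x)\big)^\alpha\in C^\infty(\bar I).
$$

**Outline of the proof.** We seek $u=A^n\phi$ as a combination of $N+1$ Green functions of $A^\alpha$. A planar argument shows that $N$ sign changes of $A^\alpha u$ outside $I$ allow at most $N$ sign changes of $u$ inside $I$. Sending the outer sign changes to infinity makes $\phi$ compactly supported. Rolle's theorem then gives $\phi\ge0$.

**Step 1: Green functions.** Fix $y\in I$ and a function $\chi\in C_c^\infty(I)$ that equals one near $y$. Then $A^\alpha(\chi k_\alpha(\cdot-y))=\delta_y+h$, where $h$ is a Schwartz function. Let $v$ be as above for this $h$, and put
$$
G_y=\chi k_\alpha(\cdot-y)-v .
$$
This function vanishes outside $I$ and is $O(\operatorname{dist}(\cdot,\partial I)^\alpha)$ near the endpoints. We claim that
$$
A^\alpha G_y=\delta_y-\mathbf 1_{\mathbb R\setminus\bar I}\,(\Lambda*G_y). \tag{6}
$$
The last term is $O(\operatorname{dist}(\cdot,\partial I)^{-\alpha})$ and decays exponentially, so it is integrable. The difference between the two sides of (6) is supported in $\{l,r\}$. Its Fourier transform tends to zero at infinity, because $\hat v(\xi)=O(|\xi|^{-1-\alpha})$. An exponential polynomial with this property vanishes, which proves (6).

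For $c\in\mathbb R^{N+1}\setminus\{0\}$, put $u=\sum_jc_jG_{y_j}$. Then $u\ne0$, and $T=A^\alpha u$ is a finite measure with $u=k_\alpha*T$.

**Step 2: Nodal domains.** Define
$$
U(x,\eta)=\int k_\alpha\Big(\sqrt{(x-w)^2+\eta^2}\Big)\,dT(w).
$$
We need three properties of $U$.

(a) The function $U$ is even in $\eta$ and smooth off $\operatorname{supp}T\times\{0\}$. By (3),
$$
U_{xx}+U_{\eta\eta}+\frac{1-2\alpha}{\eta}U_\eta=U .
$$
At its smooth points on the axis, this becomes $U_{xx}+(2-2\alpha)U_{\eta\eta}=U$. Thus $U$ has no positive local maximum or negative local minimum off $\operatorname{supp}T\times\{0\}$.

(b) For $\eta>0$, we have $U(\cdot,\eta)=p_\eta*u$, where $p_\eta(x)=C\eta^{2\alpha}\Lambda(\sqrt{x^2+\eta^2})$. To verify this, take Fourier transforms in (1). Both sides have transform $\hat u\,\hat p_\eta$, with
$$
\hat p_\eta(\xi)=\frac1{\Gamma(\alpha)}\int_0^\infty\theta^{\alpha-1}e^{-\theta-(1+\xi^2)\eta^2/4\theta}\,d\theta .
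$$
The kernels $p_\eta$ form a positive approximate identity. Hence $U$ is continuous away from the knots $y_j$, and it vanishes on $(\mathbb R\setminus I)\times\{0\}$ and at infinity. Moreover,
$$
\eta^{-2\alpha}U(w,\eta)\to C(\Lambda*u)(w)\qquad(\eta\downarrow0,\ w\notin\bar I). \tag{7}
$$

(c) Near $(y_j,0)$, the function $U$ is a smooth function plus $c_jk_\alpha(\varrho)$, where $\varrho$ is the distance to that point. If $\alpha\le1/2$, then $k_\alpha(0)=\infty$. If $\alpha>1/2$, then $k_\alpha(0)-k_\alpha(\varrho)\sim C\varrho^{2\alpha-1}$, with exponent less than one. Thus $U$ is continuous with values in $[-\infty,\infty]$. It has a strict local maximum at $y_j$ if $c_j>0$, and a strict local minimum if $c_j<0$.

A *nodal domain* is a component of $\{U>0\}$ or $\{U<0\}$ in the closed upper half-plane. On each nodal domain, $|U|$ attains its supremum. By (a)–(c), it does so at a knot $y_j$ whose coefficient $c_j$ has the sign of the domain.

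Consequently, each $x\in I$ that is not a knot and has $u(x)\ne0$ can be joined to such a knot by an arc on which $U$ has the sign of $u(x)$. By (7), the same holds for each $w\notin\bar I$ with $(\Lambda*u)(w)\ne0$, using the sign of $(\Lambda*u)(w)$. The arcs can be chosen in the open half-plane except for their endpoints. Arcs of opposite signs are disjoint. By the Jordan curve theorem, their endpoints cannot interlace on the circle $\mathbb R\cup\{\infty\}$.

**Step 3: Counting sign changes.** Order the exterior of $\bar I$ by going from $l$ to $-\infty$, and then from $+\infty$ to $r$. Suppose that $\Lambda*u$ has strictly alternating signs at points $w_0,\dots,w_N$, listed in this order.

Join $w_i$ to a knot $y_{\kappa(i)}$ as in Step 2. Consecutive arcs have opposite signs, so $\kappa(i)<\kappa(i+1)$. There are only $N+1$ knots, and hence $\kappa(i)=i$. In particular, the coefficients $c_j$ alternate strictly in sign.

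Now suppose that $x\in I$ is joined to $y_j$. If another knot lay between them, then so would $y_{j-1}$ or $y_{j+1}$. The arc from that knot to the exterior has the opposite sign and would have to cross the arc from $x$. Therefore $x$ is joined to an adjacent knot.

Next, there are no points $y_{j-1}<x<x'<y_j$ with $c_ju(x)>0$ and $c_{j-1}u(x')>0$. Otherwise, the arc from $x$ to $y_j$ would cross the arc from $x'$ to $y_{j-1}$.

After changing the sign of $c$ if necessary, we conclude that there are points $l=b_0\le\dots\le b_{N+1}=r$ such that
$$
(-1)^{n+j}c_j\ge0,\qquad(-1)^{n+j}u\ge0\ \text{ a.e. on }(b_j,b_{j+1}),\qquad0\le j\le N. \tag{8}
$$

**Step 4: Sending the sign changes to infinity.** Put $M(\theta)=\int e^{\theta x}u(x)\,dx$. By (3), for $w>r$,
$$
(\Lambda*u)(w)=C\int_1^\infty e^{-\theta w}(\theta^2-1)^\alpha M(\theta)\,d\theta .
$$
This function is analytic. It is not identically zero, since $M$ is a nonzero entire function. The same is true for $w<l$.

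For large $R$, choose a unit vector $c$ such that $\Lambda*u$ has integral zero on each of the $N$ intervals $\pm(iR,(i+1)R)$, $1\le i\le n$. This is possible because there are $N$ linear conditions and $N+1$ unknowns. Then $\Lambda*u$ changes sign in each interval, so Step 3 applies. Let $R\to\infty$ along a sequence for which $c$ and the $b_j$ converge. The limiting function $u$ is nonzero and satisfies (8).

With $\epsilon=1/w$, the substitution $\theta=1+\epsilon t$ gives
$$
w^{1+\alpha}e^w(\Lambda*u)(w)=C\int_0^\infty e^{-t}t^\alpha(2+\epsilon t)^\alpha M(1+\epsilon t)\,dt .
$$
The right side is smooth in $\epsilon$ on a fixed interval $[0,\epsilon_0]$ and is linear in $c$. Before the limit, it has $n$ zeros in $(0,1/R)$. By Rolle's theorem, its limit vanishes to order $n$ at $\epsilon=0$.

Its $i$-th derivative at zero is $C\,\Gamma(\alpha+i+1)$ times the $i$-th derivative of $(2+\epsilon)^\alpha M(1+\epsilon)$. Hence $M$ vanishes to order $n$ at $1$. The same argument applies at $-1$, and therefore
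$$
\int x^ie^{\pm x}u(x)\,dx=0,\qquad0\le i<n. \tag{9}
$$

**Step 5: Support and positivity.** Let $\phi=k_n*u$. The function $k_n(x)$ is $e^{-|x|}$ times a polynomial of degree $n-1$ in $|x|$. By (9), $\phi$ vanishes outside $I$. Also $A^n\phi=u\in L^1$, so $\phi$ is nonzero and has $2n-1$ absolutely continuous derivatives.

Suppose that an absolutely continuous, compactly supported function $\psi$ has strictly alternating signs at $i$ successive points, starting with a negative sign. Then
$$
(D\pm1)\psi=e^{\mp x}D(e^{\pm x}\psi)
$$
has strictly alternating signs on $i+1$ successive sets of positive measure, again starting with a negative sign.

If $\phi$ were negative somewhere, we could apply this observation $2n$ times. The function $(D^2-1)^n\phi=(-1)^nu$ would then have $N+1$ alternating signs, starting with a negative one. This contradicts (8), so $\phi\ge0$.

Finally, $A^s\phi=A^\alpha u$. By (6), this is the sum of the stated atoms and an integrable function outside $\bar I$. That function equals $k_{-s}*\phi$, because $\phi$ vanishes there. ∎

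## Appendix B. Proof of Theorem 1

**Outline of the proof.** Step 1 treats the classical property, and Step 2 proves finiteness. Step 3 shows that contact intervals are stable. Step 4 finds an interaction that produces such an interval, and Step 5 turns it into a finite counterexample.

**Step 1: The classical property.** Let $s\le1$. For $s<1$,
$$
\|f\|^2=\int f^2+\frac12\iint(f(x)-f(y))^2\,|k_{-s}(x-y)|\,dx\,dy,
$$
and for $s=1$ we have $\|f\|^2=\int(f^2+f'^2)$. In both cases, $\||f|\|\le\|f\|$.

Minimize $\frac12\|f\|^2-\sum a_xf(x)$ subject only to $f\ge0$ on $S_-$. The minimizer is $g$ plus a combination of the $K_x$ with $x\in S_-$. Replacing it by its absolute value does not increase the objective. By uniqueness, it is nonnegative everywhere, so it equals $Pg$. Thus $\operatorname{supp}\sigma\subset S_-$.

Now let $s>1$, or let $K$ be Gaussian. The following argument works in every dimension. Take distinct $x_1,x_2\in\operatorname{int}X$, and let $g=K_{x_1}-tK_{x_2}$ with $t$ so large that $g(x_2)<0$. Suppose that $Pg=b_1K_{x_1}+b_2K_{x_2}$. Then $b_1\ge1$, and $\sigma$ has an atom at one of the two points. Both $Pg$ and its gradient vanish at that point.

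The gradient of $K_x$ vanishes at $x$ and nowhere else. The coefficient of the other center must therefore be zero, and then both coefficients are zero. This contradicts $b_1\ge1$.

**Step 2: Finiteness.** By Step 1, we may assume that $q\ge2$. Let $f=Pg$ and $\tilde\sigma=A^sf=\sigma+\sum a_x\delta_x$. Let $I_0$ be a component of $\operatorname{int}X\setminus S_-$. On $I_0$, we have $\tilde\sigma\ge\sigma\ge0$. Suppose that $\operatorname{supp}\sigma$ contains $q+1$ points of $I_0$.

Whenever $A^s\phi$ is a finite measure, Fubini's theorem gives
$$
\int\phi\,d\tilde\sigma=\int f\,d(A^s\phi). \tag{10}
$$

*Fractional orders.* Let $q<s<q+1$ and $X=\mathbb R$. Label the $q+1$ points $y_0<y_2<\dots<y_{2q}$, and insert knots with odd indices between them. Choose a bounded open interval $I$ that contains the knots and has $\bar I\subset I_0$. Let $\phi$ be given by Theorem 2.

Since $f$ vanishes at the even knots, (5) and (10) give
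$$
0\le\int\phi\,d\tilde\sigma=\sum_{j\text{ odd}}c_jf(y_j)+\int_{\mathbb R\setminus\bar I}f\,(k_{-s}*\phi).
$$
The sum is nonpositive because $q$ is even. By (2), $k_{-s}*\phi$ is strictly negative outside $\bar I$. Since $f\ge0$ on $\mathbb R$, it follows that $f=0$ outside $I$.

On $I_0\setminus\bar I$, we now have $0\le\tilde\sigma=k_{-s}*f$. As $k_{-s}<0$, this forces $f\equiv0$. Then $\sigma$ vanishes on $I_0$, which is a contradiction.

*Integer orders.* Let $s\in\{q,q+1\}$, and let $X$ be arbitrary. For knots $y_0<\dots<y_{2s}$, the classical exponential B-spline $\phi$ is positive on $(y_0,y_{2s})$ and zero elsewhere. It satisfies $A^s\phi=\sum c_j\delta_{y_j}$ with $(-1)^{s+j}c_j>0$ (Schumaker, 2007, Chapter 9).

Exactly $q+1$ of the $c_j$ are positive. Put the corresponding knots at the chosen points of $\operatorname{supp}\sigma$, and put the others in $I_0$. The right side of (10) is then nonpositive. The left side is positive, because at least one chosen point lies in $(y_0,y_{2s})$. This is again a contradiction.

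**Step 3: Stability of contact intervals.**

**Lemma 2.** *Let $s>1/2$, $V=(-2\rho,2\rho)$ and $b_0>0$. There is an $\varepsilon>0$ with the following property. Suppose that $\|w\|_{H^s}\le\varepsilon$, that $w\ge0$ on $V$, and that*
$$
A^sw=\sigma-b\quad\text{in }V,
$$
*where $b\ge b_0$ is continuous and $\sigma\ge0$ is a measure supported on the zeros of $w$. Then $w=0$ on $(-\rho,\rho)$, and $\sigma$ has a continuous positive density on $(-\rho/2,\rho/2)$.*

*Proof.* Let $V_n=\{|x|<\rho(1+2^{-n})\}$. Choose $\chi_n\in C_c^\infty(V_n)$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $V_{n+1}$, whose $i$-th derivative is $O(2^{in})$. Put $w_n=\chi_nw$ and $e_n=\|w_n\|_{H^s}$.

For $n\ge2$,
$$
w-w_{n-2}=(1-\chi_0)w+\sum_{j\le n-3}(w_j-w_{j+1}).
$$
The first term is supported at distance at least $\rho/4$ from $V_n$. The $j$-th summand is supported at distance at least $\rho2^{-j-3}$ from $V_n$, and its absolute value is at most $w_j$. By (2),
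$$
\sup_{V_n}|A^s(w-w_{n-2})|\le C\varepsilon+\sum_{j\le n-3}C^{j+1}e_j. \tag{11}
$$

We also need a commutator estimate. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The mean value theorem and Peetre's inequality give, for some $L=L(s)$,
$$
|\langle\xi\rangle^{2s}-\langle\xi'\rangle^{2s}|\le C\langle\xi-\xi'\rangle^L\langle\xi\rangle^s\langle\xi'\rangle^{s-1}.
$$
By Young's inequality, $[A^s,\chi_n]$ maps $H^{s-1}$ to $H^{-s}$ with norm at most $C^{n+1}$.

Suppose that the right side of (11) is at most $b_0/2$. Test the equation against $\chi_n^2w$, which vanishes on $\operatorname{supp}\sigma$. Since $\chi_nA^sw_{n-2}=A^sw_n-[A^s,\chi_n]w_{n-2}$, we obtain
$$
e_n^2+\frac{b_0}2\int\chi_n^2w\le C^ne_n\|w_{n-2}\|_{H^{s-1}}. \tag{12}
$$
Using (12) with indices $n+5$ and $n+2$, we get
$$
e_{n+5}\le C^{n+1}\|w_{n+3}\|_{H^{s-1}},\qquad\|w_{n+3}\|_{L^1}\le\int\chi_{n+2}^2w\le C^{n+1}e_n^2 .
$$
Also $e_{n+3}\le C^{n+1}e_n$, because $w_{n+3}=\chi_{n+3}w_n$. We interpolate $H^{s-1}$ between $H^s$ and $H^{-1}\supset L^1$. With $\theta=1/(s+1)$, this gives
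$$
e_{n+5}\le C^{n+1}e_n^{1+\theta}. \tag{13}
$$

Take the same $C\ge1$ in (11) and (13), and fix $B$ with $B\ge2C$ and $B^\theta\ge C$. We claim that $e_n\le\sqrt\varepsilon B^{-n}$ for all $n$ if $\varepsilon$ is small. For $n\le4$, this follows from $e_n=O(\varepsilon)$. If the claim holds up to index $n+4$, then the right side of (11) is at most $C\varepsilon+2C\sqrt\varepsilon\le b_0/2$ at the indices used above. Hence (13) applies, and
$$
e_{n+5}\le C\varepsilon^{\theta/2}\sqrt\varepsilon B^{-n}\le\sqrt\varepsilon B^{-n-5}.
$$

Thus $e_n\to0$, and $w=0$ on $(-\rho,\rho)$. On this interval, $\sigma$ has the continuous density $b+k_{-s}*w$. On $(-\rho/2,\rho/2)$, the density is at least $b_0-C\varepsilon>0$. ∎

**Step 4: A positive interaction.** Let $Q$ be the orthogonal projection onto the closed span of $\{K_x:x\in X\}$. By (D), $Qh$ is the unique element of $\mathcal H$ that agrees with $h$ on $X$ and has $A^sQh$ supported in $X$.

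**Lemma 3.** *Suppose that either (i) $\sin\pi s<0$, or (ii) $X\ne\mathbb R$ and $s>2$ is not an integer. Then there are nonnegative $h,\psi\in C_c^\infty(\mathbb R)$ with disjoint supports such that $\operatorname{supp}\psi\subset\operatorname{int}X$ and $\langle Qh,\psi\rangle>0$.*

*Proof.* (i) Let $h$ and $\psi$ have unit mass and disjoint supports that shrink to one interior point of $X$. By (2),
$$
\langle h,\psi\rangle=\iint h(x)\psi(y)k_{-s}(x-y)\,dx\,dy\to+\infty .
$$
On the other hand, the norm
$$
\|h-Qh\|=\sup\Big\{\int v\,(k_{-s}*h):v=0\text{ on }X,\ \|v\|\le1\Big\}
$$
stays bounded, and so does $\|\psi-Q\psi\|$. The claim follows from
$$
\langle Qh,\psi\rangle=\langle h,\psi\rangle-\langle h-Qh,\psi-Q\psi\rangle .
$$

(ii) Suppose that no such pair exists. Fix a nonzero $\psi\ge0$ in $C_c^\infty(\operatorname{int}X)$, and put $v=Q\psi$ and $T=A^sv$. For every test function $h\ge0$ supported away from $\operatorname{supp}\psi$, we have $T(h)=\langle\psi,Qh\rangle\le0$. Thus $T$ is a measure near $\partial X$.

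In $\operatorname{int}X$, we have $T=A^s\psi+k_{-s}*(v-\psi)$, which is square integrable away from $\partial X$. Hence $T\in H^{-1}\subset H^{1-s}$, and $v'\in\mathcal H$. The characterization of $Q$ now gives $Q\psi'=(Q\psi)'$.

The same reasoning applies to the translates $\psi_t=\psi(\cdot-t)$ for small $|t|$. Therefore $v_t=Q\psi_t$ solves $\partial_tv_t=-v_t'$, and so $v_t=v(\cdot-t)$. All small translates of $T$ are thus supported in $X$. It follows that $T$ vanishes near $\partial X$.

Consequently, $v=k_s*T$ is analytic on a neighborhood of the closure of $\mathbb R\setminus X$. It vanishes on the part of $X$ near $\partial X$, so it vanishes outside $X$. Hence $v=\psi$. But $A^s\psi=k_{-s}*\psi$ does not vanish outside $X$, which is a contradiction. ∎

**Step 5: A finite counterexample.** Lemma 3 covers every case in which Theorem 1 asserts that the finite property fails. Let $f_0=Qh\in\mathcal H_+$. On $\operatorname{int}X\setminus\operatorname{supp}h$, the function $f_0$ vanishes and $A^sf_0=k_{-s}*f_0$ is smooth. Since $\int\psi A^sf_0>0$, the function $A^sf_0$ is positive on an open interval $V_0$ in that set.

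Choose bounded open intervals $V\Subset V_1\Subset V_0$, and a nonnegative $\chi\in C_c^\infty(V_0)$ that equals one on $V_1$. Put
$$
g_0=f_0-K(\chi A^sf_0).
$$
By Lemma 1, $Pg_0=f_0$. By (D), $g_0$ is a limit of expansions with centers in $X\setminus V_1$.

Let $g$ be any expansion with no center in $V$ and with $\|g-g_0\|\le\varepsilon$. Then $w=Pg-f_0$ has norm at most $\varepsilon$. On $V$, we have $w=Pg\ge0$ and $A^sw=\sigma-A^sf_0$. For small $\varepsilon$, Lemma 2 gives an interval on which $Pg=0$ and $\sigma$ has a continuous positive density.

If the centers lie outside $V_1$ and $\|g-g_0\|<\varepsilon$, then both conditions on $g$ persist under small changes of its centers and coefficients. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of Theorem 3

**Step 1: The case $s\le3/2$.** Suppose that the finite representer property holds, and that $x$ is a new center of some $Pg$. Near $x$, the function $Pg$ is a smooth function plus a positive multiple of $K_x$. Let $\mathbf e$ be the second coordinate vector, so that $x\pm r\mathbf e\in X$. Then
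$$
r^{-2}\big[Pg(x+r\mathbf e)+Pg(x-r\mathbf e)-2Pg(x)\big]\to-\infty\qquad(r\to0).
$$
This is impossible, because $Pg(x)=0$ and $Pg\ge0$ on $X$. So the classical property holds. For $s>1$, this contradicts Appendix B, Step 1.

Now let $s\le1$. Suppose that an expansion $g$ is nonnegative on its set of centers $S$. Its multiplier is supported in $S$, so
$$
\|K\sigma\|^2=\int(Pg-g)\,d\sigma=-\int g\,d\sigma\le0 .
$$
Hence $g\ge0$ on all of $X$.

Let $B$ be the inverse Gram matrix of a finite set $S'\subset X$, and let $x_0\ne x_1$ be points of $S'$. Take the expansion $g$ centered in $S'\setminus\{x_0\}$ that equals one at $x_1$ and zero at its other centers. Its coefficient at $x_0$ is zero, so
$$
B_{x_0x_1}=-B_{x_0x_0}\,g(x_0)\le0 .
$$
Thus all inverse Gram matrices have nonpositive off-diagonal entries.

Restrict the kernel to the plane of the first two coordinates. Its RKHS there is $H^{s+1/2}(\mathbb R^2)$, and $1<s+1/2\le3/2$. The kernel of $(1-\Delta)^{s+1/2}$ is positive away from the origin and blows up at the origin. The proof of Lemma 3(i) therefore applies in this plane. It gives nonnegative $h$ and $\psi$ with disjoint supports and $\langle Qh,Q\psi\rangle>0$, where $Q$ now refers to $J\times\mathbb R$.

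However, the minimal-norm interpolants of $h$ and $\psi$ on a finite set $S'\subset J\times\mathbb R$ have inner product
$$
\sum_{x,y\in S'}h(x)B_{xy}\psi(y)\le0 .
$$
As $S'$ increases to a dense set, these interpolants converge to $Qh$ and $Q\psi$. This is a contradiction.

**Step 2: A contact segment for $s>3/2$.** Write $x=(x_1,x')$ and $\ell=\{x'=0\}$, and assume that $0\in\operatorname{int}J$. Let $\sigma_0$ be the measure on $\ell$ with density $\beta$, where $\beta\in C_c^\infty(\operatorname{int}J)$ is nonnegative and equals one near zero.

The function $K\sigma_0$ is $C^2$ and even in $x'$. On $\ell$, it equals the smooth function $\kappa=k_s*\beta$. Choose $\chi\in C_c^\infty(\mathbb R^d)$, even in $x'$, with $0\le\chi\le1$ and $\chi=1$ near $\operatorname{supp}\sigma_0$. Set
$$
g_0=Q\big[\chi\cdot(M|x'|^2-\kappa(x_1))\big],\qquad f_0=g_0+K\sigma_0 ,
$$
where $Q$ projects onto the closed span of $\{K_x:x\in X\}$. On $X$,
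$$
f_0=(1-\chi)K\sigma_0+\chi\big(K\sigma_0-\kappa+M|x'|^2\big).
$$
For large $M$, this function is nonnegative, vanishes on $\operatorname{supp}\sigma_0$, and has a positive definite Hessian in $x'$ at the origin. By Lemma 1, $Pg_0=f_0$.

**Step 3: Approximation by expansions.** We construct expansions $g_n$, even in $x'$, that converge to $g_0$ in three senses: in $\mathcal H$, in $C^2$ near the origin, and in $C^\infty$ along $\ell$ near the origin.

Write $g_0=KT$. The distribution $T$ is supported in $X$ and smooth in $\operatorname{int}X$. Split it as $T=T_1+T_2$, where $T_1\in C_c^\infty(\operatorname{int}X)$ and $T_2$ vanishes on a ball $O\Subset\operatorname{int}X$ about the origin.

By (D), $KT_2$ is a limit in $\mathcal H$ of expansions centered in $X\setminus O$. The convergence is smooth inside $O$.

As $\delta\to0$, the function $K(T_1\mathbf 1_{|x'|\le\delta})$ tends to zero in $\mathcal H$ and in $C^2$. Its $x_1$-derivatives of every order also tend to zero uniformly, since they can be moved onto $T_1$. For fixed $\delta$, Riemann sums approximate $K(T_1\mathbf 1_{|x'|>\delta})$ in all three senses, because their centers stay away from $\ell$.

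A diagonal choice, followed by averaging under $x'\mapsto-x'$, gives the sequence $g_n$.

**Step 4: Reduction to one dimension.** Let $f_n=Pg_n=g_n+K\sigma_n$. By uniqueness of the projection, $f_n$ is even in $x'$. The second derivatives of $K$ are continuous and decay exponentially. Lemma 1 therefore gives $K\sigma_n\to K\sigma_0$ locally in $C^2$.

Fix a small open cylinder $Z=\{|x_1|<\rho,\ |x'|<\rho\}$. For large $n$, the function $f_n$ is nonnegative on $Z$, and it is even and strictly convex in $x'$ there. Its zeros in $Z$ lie on $\ell$. Thus $\sigma_n|_Z$ is a measure on the line.

Put $w_n=(f_n-f_0)|_\ell$. Restriction to $\ell$ maps $\mathcal H$ continuously into $H^s(\mathbb R)$, so $w_n\to0$ in $H^s$. Decompose
$$
w_n=k_s*(\sigma_n|_Z-\sigma_0|_Z)+R_n,\qquad R_n=\big[g_n-g_0+K\big((\sigma_n-\sigma_0)|_{Z^c}\big)\big]\big|_\ell .
$$
Since $\sigma_0(\partial Z)=0$, the measures $\sigma_n|_Z$ converge weakly to $\sigma_0|_Z$. They are supported in a fixed segment, so they also converge in $H^{-s}(\mathbb R)$. Hence $R_n\to0$ in $H^s$.

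All derivatives of $R_n$ are bounded near zero, by Step 3 and the mass bounds in Lemma 1. It follows that $A^sR_n\to0$ uniformly on a fixed interval $V$ about zero. For large $n$, we have on $V$
$$
w_n=f_n\ge0,\qquad A^sw_n=\sigma_n-b_n,\qquad b_n=1-A^sR_n\ge\tfrac12 .
$$
By Lemma 2, $\sigma_n$ has a positive linear density on a segment of $\ell$. Hence $Pg_n$ is not an expansion. ∎
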